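# Universal Temporal Difference-based Adaptive Policies on Borel State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iki, Horiguchi, Yasuda and Kurano proved that a forced modification of a TD-based greedy policy is average optimal for finite Markov decision processes whose transition probabilities exceed a known constant. We construct TD-based policies with this property on an arbitrary standard Borel state space, with finitely many actions and with transition and reward laws that are merely measurable. The first policy is almost surely optimal whenever the stationary policies satisfy a multi-step minorization with common unknown constants. The proof rests on an entropy inequality for state aggregation. The second policy requires only that purely random control recover from the effects of other policies. It is optimal from almost every state, and from every state when the value is constant. Examples show that geometric ergodicity cannot replace this requirement and that no convergence rate is possible.

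**Keywords:** adaptive Markov decision processes, temporal difference method, average reward, minorization condition, state aggregation, universal consistency.

## 1 Introduction and notation

An adaptive policy should earn the optimal average reward without knowing the system it controls. Iki, Horiguchi, Yasuda and Kurano [8, Theorem 2] obtained such a policy from a temporal difference (TD) iteration. They assume finitely many states and $q_{ij}(a)\ge\delta$ for a known $\delta>0$, and their greedy step uses an estimate of the transition matrices.

Much more is now known for finite state spaces, including model-free regret bounds for weakly communicating models [20] and the exact asymptotic regret of communicating ones [3]. On general state spaces, adaptive control is usually studied under continuity assumptions [7]. Ormoneit and Glynn [15] and Ortner and Ryabko [16] require smooth transition laws. Closest to our method are Kara, Saldi and Yüksel [10] and, for the average criterion, Kara and Yüksel [11]. They show that quantized Q-learning solves an aggregated model weighted by the invariant law of the exploring policy. Near optimality then follows from continuity of the model, together with minorization in the average case. These two papers also allow continuous actions, which we do not consider.

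Results without continuity have other restrictions. Xie and Jiang [19] treat discounted offline learning with bounded transition densities. Blanchard, Hanneke and Jaillet [2] obtain universal consistency when actions do not affect states. One can also compete, by trial, with a prescribed finite or countable list of policies [5, 13], or learn within a countable list of environments [17].

In this paper we remove from the result of [8] the finiteness of the state space, the one-step form of the minorization, the knowledge of $\delta$ and of the rewards, and the estimation of transitions. We add no continuity or density assumption. To our knowledge, these are the first TD-based policies proved to be exactly average optimal in this generality. The main new tool is Lemma 3. An aggregated model can in general visit rare cells far more often than the true system does (cf. [9]). The lemma limits this effect, uniformly over all partitions and discount factors near one, when the aggregation weights are invariant under random control.

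Let $S$ be a standard Borel space and let $A$ have $K$ elements, $2\le K<\infty$. Given the past, the state $X_t=x$ and the action $\Delta_t=a$, the reward $R_t\in[0,1]$ and the next state are drawn from an unknown measurable kernel. The mean reward is $r(x,a)$ and the law of $X_{t+1}$ is $q(\cdot|x,a)$. We denote the model by $q$, leaving the reward law implicit. A policy may use past states, actions and rewards, the present state, and private randomization. Put
$$
\psi(x,q|\pi)=\liminf_{T\to\infty}\frac1T E_x^\pi\sum_{t<T}R_t,\qquad \psi(x,q)=\sup_\pi\psi(x,q|\pi).
$$
A policy is *adaptively optimal* for a class if it attains $\psi(x,q)$ for all $x$ and all $q$ in the class.

Let $F$ be the set of measurable maps $f:S\to A$. Write
$$
P_a(x,\cdot)=q(\cdot|x,a),\qquad P_f(x,\cdot)=q(\cdot|x,f(x)),\qquad P=\frac1K\sum_aP_a ,
$$
and $r_f(x)=r(x,f(x))$, and similarly for other functions on $S\times A$. A step with a uniformly random action is called *forced*, so $P$ is the kernel of a forced step. For a signed measure $\rho$, let $\rho(\varphi)=\int\varphi\,d\rho$ and $\|\rho\|=|\rho|(S)$.

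A Markov kernel $\Gamma$ is *$(m,\delta)$-minorized*, where $m\ge1$ and $\delta>0$, if there is a probability measure $\nu$ with
$$
\frac1m\sum_{l=1}^m\Gamma^l(x,\cdot)\ge\delta\nu(\cdot)\quad\text{for all }x\in S. \tag{1}
$$
When $P$ has an invariant probability $\mu$, define
$$
d_s(x)=\Big\|\frac1s\sum_{l<s}P^l(x,\cdot)-\mu\Big\|,\qquad \eta_s(x)=\sup_{\pi,\,t\ge0}E_x^\pi d_s(X_t).
$$
We consider three classes of models.

- $\mathbb Q_{\rm all}$: for some $(m,\delta)$, every $P_f$, $f\in F$, is $(m,\delta)$-minorized. The measure $\nu$ may depend on $f$.
- $\mathbb Q_{\rm one}$: the kernel of at least one randomized stationary policy is minorized. Every such kernel is at most $KP$, so this holds exactly when $P$ is minorized.
- $\mathbb Q_{\rm rec}$: $P$ has an invariant probability $\mu$, and the *recovery condition* $\lim_s\eta_s(x)=0$ holds for every $x$.

By Lemma 1 below, $\mathbb Q_{\rm all}\subset\mathbb Q_{\rm one}\subset\mathbb Q_{\rm rec}$. The first class contains the class $\mathbb Q_\delta$ of [8] for every $\delta$, and all finite unichain models. The second contains all finite weakly communicating models.

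The third contains the usual Lyapunov-stable models. Indeed, suppose that a finite function $W\ge1$ and constants $\theta<1$, $c$ satisfy $P_aW\le\theta W+c$ for all $a$ and $\|P^l(x,\cdot)-\mu\|\le cW(x)\theta^l$ (cf. [14]). Then $E^\pi_xW(X_t)$ is bounded in $\pi$ and $t$, so $\eta_s(x)=O(1/s)$.

Section 2 contains the lemmas on minorization and aggregation. Section 3 gives policies for $\mathbb Q_{\rm all}$ (Theorem 2) and $\mathbb Q_{\rm rec}$ (Theorem 3). Section 4 shows the limits of these results.

## 2 Preliminary lemmas

The first two lemmas are standard, and we include their short proofs. Put $B=2m/\delta$ and $\operatorname{sp}(v)=\sup v-\inf v$.

**Lemma 1.** *An $(m,\delta)$-minorized kernel $\Gamma$ has a unique invariant probability $\mu_\Gamma$, and*
$$
\Big\|\frac1s\sum_{l<s}\Gamma^l(x,\cdot)-\mu_\Gamma\Big\|\le\frac{2B}s\qquad(x\in S,\ s\ge1).
$$
*If $v$ is bounded and measurable and $|v-\Gamma v|\le1$, then $\operatorname{sp}(v)\le B$.*

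*Proof.* Let $\bar\Gamma$ be the kernel on the left of (1). It contracts distances between probability measures by the factor $1-\delta$. So it has a unique invariant probability $\mu_\Gamma$, and $\|\bar\Gamma^n(x,\cdot)-\mu_\Gamma\|\le2(1-\delta)^n$. Since $\mu_\Gamma\Gamma$ is also $\bar\Gamma$-invariant, it equals $\mu_\Gamma$.

For $|\varphi|\le1$ put
$$
u=\Big(\frac1m\sum_{l=1}^m\sum_{i<l}\Gamma^i\Big)\sum_{n\ge0}\big(\bar\Gamma^n\varphi-\mu_\Gamma(\varphi)\big).
$$
Then $|u|\le B$ and $u-\Gamma u=\varphi-\mu_\Gamma(\varphi)$. Telescoping gives the first bound. Finally, $|v-\bar\Gamma v|\le m$, so $\operatorname{sp}(v)\le2m+(1-\delta)\operatorname{sp}(v)$. □

For $0<\beta<1$, let $Q^\beta,V^\beta$ be the bounded measurable solution of
$$
Q^\beta(x,a)=r(x,a)+\beta P_aV^\beta(x),\qquad V^\beta(x)=\max_aQ^\beta(x,a).
$$
It exists by the contraction principle, and $0\le V^\beta\le1/(1-\beta)$. Put $D^\beta(x,a)=V^\beta(x)-Q^\beta(x,a)\ge0$.

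**Lemma 2.** *Let $q\in\mathbb Q_{\rm all}$ with constants $(m,\delta)$. Then $\psi(x,q)$ is a constant $g$, and under every policy $\limsup_TT^{-1}\sum_{t<T}R_t\le g$ almost surely. Moreover $\operatorname{sp}(V^\beta)\le B$, $D^\beta\le B+1$, and*
$$
\big|D^\beta(x,a)-\big(g-r(x,a)+V^\beta(x)-P_aV^\beta(x)\big)\big|\le(1-\beta)B. \tag{2}
$$

*Proof.* Omit the superscript $\beta$. We have
$$
r(x,a)+P_aV(x)-V(x)=(1-\beta)P_aV(x)-D(x,a). \tag{3}
$$
Choose $f\in F$ with $D_f=0$. Then $|V-P_fV|\le1$, so $\operatorname{sp}(V)\le B$ by Lemma 1, and $D\le B+1$ by (3).

The left side of (3) is the conditional mean of $R_t+V(X_{t+1})-V(X_t)$. By the strong law for bounded martingale differences, the upper average reward of any policy is almost surely at most $(1-\beta)\sup V$. The lower average reward of $f$ is at least $(1-\beta)\inf V$. All values $\psi(x,q)$ therefore lie between these two numbers, which differ by at most $(1-\beta)B$. Letting $\beta\to1$ proves the first two assertions, and (2) follows from (3). □

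We next define the aggregated model. Suppose that $\mu P=\mu$. Then
$$
\sum_a\mu P_a=K\mu,\qquad \mu P_f\le K\mu\quad(f\in F). \tag{4}
$$
Let $\mathcal C$ be a finite measurable partition of $S$ into *cells*. Let $\Pi(x,\cdot)$ be $\mu$ conditioned on the cell of $x$, with $\Pi(x,\cdot)=\mu$ on null cells. If $\rho\ll\mu$, then $\rho\Pi$ agrees with $\rho$ on unions of cells, and its $\mu$-density is constant on cells.

For $\alpha\in[1/2,1]$ and bounded measurable $Q$ on $S\times A$, put
$$
UQ(\cdot,a)=\Pi\big(r(\cdot,a)+\alpha P_a\max_bQ(\cdot,b)\big),\qquad \|Q\|_\mu=\sum_a\mu(|Q(\cdot,a)|).
$$
By (4) and $\mu\Pi=\mu$,
$$
\|UQ-UQ'\|_\mu\le K\|Q-Q'\|_\mu. \tag{5}
$$
Let $F_{\mathcal C}$ consist of the $f\in F$ that are constant on cells. For $\alpha<1$ and $f\in F_{\mathcal C}$ define
$$
\lambda_f=(1-\alpha)\sum_{t\ge0}\alpha^t\mu(P_f\Pi)^t,\qquad J(f)=\lambda_f(r_f),\qquad J^*=\max_{f\in F_{\mathcal C}}J(f). \tag{6}
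$$
Thus $\lambda_f$ is the discounted occupation measure of a fictitious system whose state is redrawn within its cell after each step. For $q\in\mathbb Q_{\rm all}$, let $\mu_f$ be the invariant probability of the true kernel $P_f$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ that depends only on $K,m,\delta$. In particular, it does not depend on $\mathcal C$ or $\alpha$.

**Lemma 3.** *There is a modulus $\omega$ with the following property. Let $q\in\mathbb Q_{\rm all}$ have constants $(m,\delta)$. For every finite partition $\mathcal C$, $\alpha\in[1/2,1)$, $f\in F_{\mathcal C}$ and measurable $\varphi:S\to[0,1]$,*

(i) $\lambda_fP_f(\varphi)\le\omega(\lambda_f(\varphi))$,

(ii) $\mu_f(\varphi)\le\omega(\lambda_f(\varphi))$,

(iii) $\lambda_f(\varphi)\le\omega(\mu(\varphi))$.

*Proof.* It suffices to find a modulus for each part. Write $\lambda=\lambda_f$ and $\rho=\lambda P_f$, so that
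$$
\lambda=(1-\alpha)\mu+\alpha\rho\Pi. \tag{7}
$$
The density $u=d\lambda/d\mu$ is constant on cells, and we set it to zero on null cells. It is bounded, and by (4) so is the density of $\rho$. Hence the relative entropies below are finite.

(i) The state-action law "$x\sim\lambda$, $a=f(x)$" has relative entropy $\mathrm{KL}(\lambda\|\mu)+\log K$ with respect to the law "$x\sim\mu$, $a$ uniform". The kernel $q$ maps these two laws to $\rho$ and $\mu$. By data processing, and then by convexity and (7),
$$
\mathrm{KL}(\rho\|\mu)\le\mathrm{KL}(\lambda\|\mu)+\log K\le\mathrm{KL}(\rho\Pi\|\mu)+\log K .
$$
The density of $\rho\Pi$ is constant on cells, so
$$
\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\rho\|\rho\Pi)+\mathrm{KL}(\rho\Pi\|\mu).
$$
Consequently
$$
\mathrm{KL}(\rho\|\rho\Pi)\le\log K. \tag{8}
$$
Apply data processing to a coin with success probability $\varphi(x)$. This gives
$$
\rho(\varphi)\log\frac1{\rho\Pi(\varphi)}-\log2\le\log K.
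$$
By (7), $\rho\Pi\le2\lambda$. Thus (i) holds with
$$
\omega_1(z)=\min\Big\{1,\frac{\log(2K)}{\log(1/(2z))}\Big\}\qquad(0<z<1/2),
$$
where $\omega_1(0)=0$ and $\omega_1(z)=1$ for $z\ge1/2$.

(ii) Let $\omega_l$ be the $l$-fold iterate of $\omega_1$, with $\omega_0(z)=z$. Applying (i) to $P_f^{l-1}\varphi$ gives, by induction,
$$
\lambda P_f^l(\varphi)\le\omega_l(\lambda(\varphi)). \tag{9}
$$
By Lemma 1, (ii) holds with the modulus $z\mapsto\inf_{s\ge1}\{2B/s+\max_{l<s}\omega_l(z)\}$.

(iii) Fix an integer $n\ge2K^m/\delta$. One of the disjoint sets $\{n^{i-1}<u\le n^i\}$, $1\le i\le n$, has $\lambda$-measure at most $1/n$. For this $i$ put $G=\{u>n^i\}$. Then $G$ is a union of cells and $\mu(G)\le n^{-i}\lambda(G)$. So (7) gives $\rho(G)\ge\lambda(G)$, which says that the flow out of $G$ is at most the flow into $G$. With $\chi(x)=1_G(x)P_f(x,G^c)$, we obtain from (4)
$$
\lambda(\chi)\le\int_{G^c}P_f(x,G)\,\lambda(dx)\le\frac1n+n^{i-1}K\mu(G)\le\frac{K+1}n. \tag{10}
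$$

Let $\nu$ be the measure in (1) for $P_f$. Integrating (1) against $\mu$ gives $\delta\nu\le K^m\mu$. Hence $\delta\nu(G^c)\ge\delta-K^m/n\ge\delta/2$. From any state of $G$, the chain $P_f$ therefore leaves $G$ within $m$ steps with probability at least $\delta/2$. Start this chain from $\lambda$. A union bound over the exit time, with (9) and (10), gives
$$
\frac\delta2\lambda(G)\le\sum_{l<m}\lambda P_f^l(\chi)\le\sum_{l<m}\omega_l\Big(\frac{K+1}n\Big).
$$
Since $u\le n^n$ outside $G$,
$$
\lambda(\varphi)\le n^n\mu(\varphi)+\frac2\delta\sum_{l<m}\omega_l\Big(\frac{K+1}n\Big).
$$
The last term tends to zero as $n\to\infty$. The infimum over $n$ is thus a modulus evaluated at $\mu(\varphi)$. □

## 3 TD-based adaptive policies

Fix successively finer finite partitions $\mathcal C_k$ that generate the $\sigma$-field of $S$, with repetitions allowed. Dyadic intervals under a Borel embedding of $S$ in $[0,1]$ will do. Let $N_k$ be the number of cells and $\Pi_k$ the corresponding kernel. By martingale convergence,
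$$
\mu(|\Pi_k\varphi-\varphi|)\to0\quad\text{for every bounded measurable }\varphi. \tag{11}
$$
A *table* is a function on $\mathcal C_k\times A$, regarded also as a function on $S\times A$. Ties between actions are broken in a fixed order.

Time is divided into stages. Stage $k$ has length $L_k$ and integer parameters $H_k\ge4$ and $n_k\ge1$, with $H_kn_k\le L_k$. The following algorithm defines a policy $\tilde\pi$. Freezing the target table during a sweep is the device of phased Q-learning [12].

**Algorithm (∗)**, stage $k$:

1. Set $\alpha=1-H_k^{-1/2}$ and $\tilde Q_0=0$.
2. For $j=1,\dots,H_k$, set $\tilde Q_j=0$ and make a *sweep* of $n_k$ forced steps. After a step with $X_t\in C\in\mathcal C_k$ and $\Delta_t=a$, update
$$
\tilde Q_j(C,a)\leftarrow\tilde Q_j(C,a)+\gamma_t\Big(R_t+\alpha\max_b\tilde Q_{j-1}(X_{t+1},b)-\tilde Q_j(C,a)\Big). \tag{12}
$$
Here $1/\gamma_t$ is the number of visits to $(C,a)$ in this sweep, including the present one.
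3. For the rest of the stage use the greedy rule $f_k(x)\in\arg\max_a\tilde Q_{H_k}(x,a)$.

The algorithm keeps two tables and the visit counts at any time. Put $T_k=L_1+\dots+L_k$. We impose the following condition, which does not involve the model.

**Condition (∗)**

(i) $H_k\to\infty$ and $K^{12H_k}N_k/n_k\to0$.

(ii) $\varepsilon_k=H_kn_k/L_k\to0$ and $\sum_k(L_k/T_k)^2<\infty$.

The number $\varepsilon_k$ is the fraction of the stage spent in sweeps. Part (i) can be met whenever $N_k=o(n_k)$, which is the classical condition for histogram rules [6]. One admissible choice is $N_k\le\sqrt k$, $n_k=k$, $H_k=4+\lfloor\log\log(k+2)\rfloor$ and $L_k=4k^2$.

**Lemma 4.** *Let $q\in\mathbb Q_{\rm rec}$ and $X_0=x$. Suppose that a policy performs Step 2 from a deterministic time, with $\tilde Q_0=0$, $N$ cells, sweeps of length $n$ and any $\alpha\in[1/2,1]$. Then for each sweep $j$ and all $s\ge1$,*
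$$
E\|\tilde Q_j-U^j0\|_\mu\le2jK^{j+1}\kappa,\qquad \kappa=2s\sqrt{NK/n}+\eta_s(x).
$$

*Proof.* By (12), $\tilde Q_j(C,a)$ is the average of the targets observed at $(C,a)$, or zero if there are none. In particular $0\le\tilde Q_j\le j$.

Let sweep $j$ occupy the times $\tau\le t<\tau+n$. Let $Y_t\in[0,1]$ be a function of $(R_t,X_{t+1})$, the function being determined before the sweep. Let $Z_t\in\mathbb R^{NK}$ have the entry $Y_t$ at the visited cell-action pair and zeros elsewhere. Write its conditional mean, before the action is drawn, as $\varphi(X_t)$. Then $|\varphi|_1\le1$. Put
$$
\bar\varphi=\frac1s\sum_{l<s}P^l\varphi,\qquad u=\frac1s\sum_{l<s}\sum_{i<l}P^i\varphi .
$$
We have $\varphi-\bar\varphi=u-Pu$ and $|u|_2\le(s-1)/2$. Therefore
$$
\begin{aligned}
\sum_t(Z_t-\mu(\varphi))={}&\sum_t\big(Z_t-\varphi(X_t)+u(X_{t+1})-Pu(X_t)\big)\\
&+\big(u(X_\tau)-u(X_{\tau+n})\big)+\sum_t\big(\bar\varphi(X_t)-\mu(\varphi)\big).
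\end{aligned}
$$
The first sum is a martingale whose increments have Euclidean norm at most $s+1$. The second term has norm at most $s-1$. Together they have expected Euclidean norm at most $2s\sqrt n$. Each term of the last sum has $\ell^1$ norm at most $d_s(X_t)$. Since $|\cdot|_1\le\sqrt{NK}\,|\cdot|_2$,
$$
E\Big|\frac1n\sum_tZ_t-\mu(\varphi)\Big|_1\le\kappa. \tag{13}
$$

Let $\hat p(C,a)$ be the visit frequency in the sweep and $p(C,a)=\mu(C)/K$. Entrywise,
$$
p\,|\tilde Q_j-U\tilde Q_{j-1}|\le j\,|p-\hat p|+|\hat p\,\tilde Q_j-p\,U\tilde Q_{j-1}|.
$$
Apply (13) to the first term with $Y_t=1$, and to the second with $Y_t=(R_t+\alpha\max_b\tilde Q_{j-1}(X_{t+1},b))/j$. Summing over the entries gives $E\|\tilde Q_j-U\tilde Q_{j-1}\|_\mu\le2Kj\kappa$. By (5), the accumulated error is at most $\sum_{i=1}^jK^{j-i}\,2Ki\kappa\le2jK^{j+1}\kappa$. □

Let $W_k$ be the total reward of stage $k$, and let $\mathcal F_k$ be the history at its start.

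**Lemma 5.** *Assume Condition (∗), and let $c$ be a constant. If $\liminf_kE^\pi_xW_k/L_k\ge c$, then $\psi(x,q|\pi)\ge c$. If $E^\pi_x(W_k|\mathcal F_k)\ge L_k(c-o(1))$ with a deterministic $o(1)$, then $\liminf_TT^{-1}\sum_{t<T}R_t\ge c$ almost surely.*

*Proof.* Since $L_k/T_k\to0$, it suffices to consider the times $T_k$. The first assertion follows by summation. For the second, $\sum_k(W_k-E(W_k|\mathcal F_k))/T_k$ is an $L^2$-bounded martingale. It converges almost surely, and Kronecker's lemma applies. □

The next theorem bounds the true loss of a policy computed in the aggregated model. It requires no relation between the discount factor $\alpha$ and the fineness of the partition. This matters because the convergence in (11) can be arbitrarily slow.

**Theorem 1.** *There is a modulus $\Omega$ such that, for every $q\in\mathbb Q_{\rm all}$ with constants $(m,\delta)$, every finite partition $\mathcal C$, all $\alpha,\beta\in[1/2,1)$ and every $f\in F_{\mathcal C}$,*
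$$
g-\mu_f(r_f)\le\Omega\Big(J^*-J(f)+(1-\alpha)+(1-\beta)+\|Q^\beta-\Pi Q^\beta\|_\mu\Big).
$$

*Proof.* Put $e=\|Q^\beta-\Pi Q^\beta\|_\mu$ and $z=(1-\alpha)+(1-\beta)+e$. Write $D=D^\beta$ and $h=V^\beta-\inf V^\beta$, so that $0\le h\le B$. The function $\max_a\Pi Q^\beta(\cdot,a)$ is constant on cells and is within $e$ of $V^\beta$ in $L^1(\mu)$. Hence $\mu(|h-\Pi h|)\le2e$.

For any $f\in F_{\mathcal C}$, with $\rho=\lambda_fP_f$, equation (7) gives
$$
\lambda_f(h-P_fh)=(1-\alpha)\big(\mu(h)-\rho\Pi(h)\big)+\rho(\Pi h-h).
$$
By Lemma 3(i) and (iii), the absolute value of this expression is at most $(1-\alpha)B+B\,\omega(\omega(2e/B))$. Integrating (2) against $\lambda_f$, we find a modulus $\omega'$ such that
$$
|\lambda_f(D_f)-(g-J(f))|\le\omega'(z)\quad\text{for all }f\in F_{\mathcal C}. \tag{14}
$$

Let $f^\circ\in F_{\mathcal C}$ be greedy for $\Pi Q^\beta$. Then $D_{f^\circ}\le\sum_a|Q^\beta-\Pi Q^\beta|(\cdot,a)$, so $\mu(D_{f^\circ})\le e$. Lemma 3(iii) gives $\lambda_{f^\circ}(D_{f^\circ})\le(B+1)\omega(z)$. By (14) for $f^\circ$,
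$$
g-J^*\le\omega'(z)+(B+1)\omega(z).
$$
Using (14) again, now for $f$, we get
$$
\lambda_f(D_f)\le J^*-J(f)+2\omega'(z)+(B+1)\omega(z).
$$
Finally, integrate (2) against the invariant law $\mu_f$ and use Lemma 3(ii):
$$
g-\mu_f(r_f)\le\mu_f(D_f)+(1-\beta)B\le(B+1)\,\omega(\lambda_f(D_f))+Bz .
$$
The last two inequalities prove the theorem. □

We can now prove the optimality of $\tilde\pi$.

**Theorem 2.** *Assume Condition (∗). For every $q\in\mathbb Q_{\rm all}$ and every initial state $x$,*
$$
\lim_{T\to\infty}\frac1T\sum_{t<T}R_t=\psi(x,q)\quad\text{almost surely under }\tilde\pi .
$$
*In particular, $\tilde\pi$ is adaptively optimal for $\mathbb Q_{\rm all}$.*

*Proof.* A stage uses no earlier data, so we may study stage $k$ as a process started from an arbitrary state. All bounds below are uniform in that state. We omit $k$ from $H_k,N_k,n_k$.

Let $Q^\infty$ be the fixed point of $U$ and let $V^\infty=\max_aQ^\infty(\cdot,a)$. For $f\in F_{\mathcal C}$, the functions $f$, $V^\infty$ and $d\lambda_f/d\mu$ are constant on cells. Hence (7) gives
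$$
\lambda_f(Q_f^\infty)=J(f)+\alpha\lambda_fP_f(V^\infty)=J(f)+\lambda_f(V^\infty)-(1-\alpha)\mu(V^\infty).
$$
The function $V^\infty-Q^\infty_f$ is nonnegative, and it vanishes when $f$ is greedy for $Q^\infty$. It follows that $J^*=(1-\alpha)\mu(V^\infty)$ and
$$
J^*-J(f)=\lambda_f(V^\infty-Q_f^\infty). \tag{15}
$$

Put $c_H=\alpha^H/(1-\alpha)\le\sqrt H\exp(-\sqrt H)$. Then $|Q^\infty-U^H0|\le c_H$. For $f=f_k$, the integrand in (15) is therefore at most
$$
\min\Big\{\frac1{1-\alpha},\ \sum_a|\tilde Q_H-U^H0|(\cdot,a)+2c_H\Big\}.
$$
By (4), the terms $t<H$ of the series in (6) add up to a measure bounded by $K^H\mu$. The remaining terms have total mass $\alpha^H$. Thus
$$
J^*-J(f_k)\le K^H\|\tilde Q_H-U^H0\|_\mu+3c_H .
$$
Since $P$ is minorized, $\sup_x\eta_s(x)=O(1/s)$ by Lemma 1. Apply Lemma 4 with $s=\lceil(n/N)^{1/4}\rceil$ and use $H\le K^H$. By Condition (∗)(i),
$$
E\big(J^*-J(f_k)\big)=O\big(K^{3H}(N/n)^{1/4}+c_H\big)\to0 .
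$$

Now apply Theorem 1 with $\beta$ fixed. By (11) and Markov's inequality, the argument of $\Omega$ is at most $2(1-\beta)$ with probability tending to one. Since $\beta$ is arbitrary and $g-\mu_{f_k}(r_{f_k})\le1$, we obtain $E\mu_{f_k}(r_{f_k})\ge g-o(1)$.

By Lemma 1, the expected reward of Step 3, given the history at its start, is at least $(1-\varepsilon_k)L_k\mu_{f_k}(r_{f_k})-2B$. Hence $E(W_k|\mathcal F_k)\ge L_k(g-o(1))$ with a deterministic $o(1)$. Lemmas 5 and 2 give the almost sure limit. Bounded convergence gives adaptive optimality. □

For finite $S$ and $q\in\mathbb Q_\delta$, this yields the conclusion of [8, Theorem 2] in almost sure form, for one policy that serves all $\delta>0$.

Outside $\mathbb Q_{\rm all}$, a greedy policy may remain in a region about which the forced steps say almost nothing. We therefore interrupt it regularly and let the observed rewards determine how long it runs. The choice is made by a bandit algorithm acting on blocks of time, as in [1].

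**Lemma 6** (Exp3; [4, Theorem 3.1]). *Consider $M$ rounds and $H$ arms with payoffs $y_i(j)\in[0,1]$. The payoff vector of round $i$ may depend on the past, but given the past it is independent of the arm $j_i$ chosen in that round. The algorithm Exp3, tuned to $M$ and $H$ and observing only $y_i(j_i)$, satisfies*
$$
E\sum_{i\le M}y_i(j_i)\ge\max_jE\sum_{i\le M}y_i(j)-\sqrt{2MH\log H}.
$$

Given tables $\tilde Q_1,\dots,\tilde Q_j$, put $s_j=\lceil\sqrt j\rceil$. A *$j$-cycle* is the following sequence of $j+s_j$ steps. Draw $I$ uniformly from $\{0,\dots,s_j-1\}$ and make $I$ forced steps. Then make $j$ steps that are greedy for $\tilde Q_j,\tilde Q_{j-1},\dots,\tilde Q_1$ in turn. Finish with $s_j-I$ forced steps. The next algorithm defines a policy $\hat\pi$.

**Algorithm (∗∗)**, stage $k$:

1. Perform Step 2 of Algorithm (∗) with $\alpha=1$ and $\tilde Q_0=0$, keeping all the tables.
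2. Divide the rest of the stage into $M_k=\lfloor(1-\varepsilon_k)L_k/H_k^2\rfloor$ blocks of length $H_k^2$. Any leftover steps are forced.
3. For each block choose $j\in\{1,\dots,H_k\}$ by Exp3, restarted in each stage. Repeat $j$-cycles until the block ends. The payoff is the average reward in the block.

**Theorem 3.** *Assume Condition (∗). Let $q\in\mathbb Q_{\rm rec}$ and $g=\inf_x\psi(x,q)$. Then:*

(i) *$\psi(x,q)=g$ for $\mu$-almost every $x$.*

(ii) *$\psi(x,q|\hat\pi)\ge g$ for every $x$.*

(iii) *If $q\in\mathbb Q_{\rm one}$, then $\liminf_TT^{-1}\sum_{t<T}R_t\ge g$ almost surely under $\hat\pi$, from every $x$.*

*Thus $\hat\pi$ is optimal from $\mu$-almost every state. It is adaptively optimal for the class of all $q\in\mathbb Q_{\rm rec}$ with constant value.*

*Proof.* Define the optimal finite-horizon values by $Q_0=0$ and
$$
V_j=\max_aQ_j(\cdot,a),\qquad Q_{j+1}(\cdot,a)=r(\cdot,a)+P_aV_j .
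$$
Put $w=\liminf_jV_j/j$, so that $\psi(x,q)\le w(x)$. Since $V_{j+1}\ge PV_j$, Fatou's lemma gives $w\ge Pw$. Therefore
$$
w(x)\ge\frac1s\sum_{l<s}P^lw(x)\ge\mu(w)-d_s(x).
$$
As $d_s(x)\le\eta_s(x)\to0$, we have $w\ge\mu(w)$ everywhere, and hence $w=\mu(w)$ almost everywhere. It now suffices to prove (ii) and (iii) with $\mu(w)$ in place of $g$. That will also show $g=\mu(w)$ and prove (i).

Fix $x$, and let $U_k$ be the operator $U$ for $\mathcal C_k$ and $\alpha=1$. We have $U_kQ_{i-1}=\Pi_kQ_i$. By (5),
$$
\|U_k^i0-Q_i\|_\mu\le K\|U_k^{i-1}0-Q_{i-1}\|_\mu+\|\Pi_kQ_i-Q_i\|_\mu .
$$
For each fixed $i$ this tends to zero, by (11) and induction. In Lemma 4, let first $k\to\infty$ and then $s\to\infty$. We conclude that the tables of stage $k$ satisfy
$$
E\|\tilde Q_i-Q_i\|_\mu\to0\qquad(k\to\infty,\ i\text{ fixed}). \tag{16}
$$

Fix $j$ and take $k$ so large that $H_k\ge j$. Condition on the tables, and suppose first that the $j$ greedy steps start from the law $\mu$. Their expected reward equals $\mu(V_j)$ minus the sum of the expected gaps $V_i(X)-Q_i(X,\Delta)$, where $(X,\Delta)$ is the state-action pair when $i$ steps remain. Such a gap is at most $\sum_a|\tilde Q_i-Q_i|(X,a)$. By (4), the law of $X$ is at most $K^{j-i}\mu$. So the expected reward is at least
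$$
\mu(V_j)-\xi_k,\qquad \xi_k=\sum_{i=1}^jK^{j-i}\|\tilde Q_i-Q_i\|_\mu ,
$$
and $E\xi_k\to0$ by (16).

In a $j$-cycle that begins at time $t$, the greedy steps start from a law at distance $d_{s_j}(X_t)$ from $\mu$. The conditional expected reward of the cycle is thus at least
$$
\mu(V_j)-\xi_k-j\,d_{s_j}(X_t). \tag{17}
$$

To apply Lemma 6, generate at the start of each block one continuation for every arm, and let the process follow the continuation of the chosen arm. The expected payoff of arm $j$ in a block is then the expected block average under the policy that follows $\hat\pi$ up to the block and uses $j$-cycles in it. Under this policy the cycles begin at deterministic times $t$, and $Ed_{s_j}(X_t)\le\eta_{s_j}(x)$. The block contains at least $H_k^2/(j+s_j)-1$ complete cycles. By (17), the expected payoff of arm $j$ is at least
$$
\frac{\mu(V_j)-j\eta_{s_j}(x)}{j+s_j}-o(1)\qquad(k\to\infty),
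$$
uniformly over the blocks of stage $k$.

Condition (∗) gives $L_k\ge n_k\ge K^{12H_k}$ for large $k$. Hence $M_kH_k^2/L_k\to1$ and $H_k\log H_k/M_k\to0$. Lemma 6 yields
$$
\liminf_k\frac{EW_k}{L_k}\ge\frac{\mu(V_j)-j\eta_{s_j}(x)}{j+s_j}.
$$
As $j\to\infty$, the lower limit of the right side is at least $\mu(w)$, by Fatou's lemma and the recovery condition. Lemma 5 proves (ii).

If $q\in\mathbb Q_{\rm one}$, then $\sup_x\eta_s(x)\to0$ by Lemma 1. The same estimates then apply to stage $k$ started from any state, uniformly in that state. Thus $E(W_k|\mathcal F_k)\ge L_k(\mu(w)-o(1))$ with a deterministic $o(1)$, and Lemma 5 proves (iii). □

## 4 Examples

Throughout this section $A=\{0,1\}$.

**Example 1 (Theorem 1 depends on the invariance of the weights).** Let $S=\{o,b,b',c,c'\}$ and $0<p<1/2$. At $o$, action 0 pays $1/2$ and stays at $o$. Action 1 pays nothing, moves to each of $b,c$ with probability $p/2$, and otherwise stays. The other states pay 1, and under either action
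$$
b\to c'\to o,\qquad c\to b'\to o .
$$
Every $P_f$ is $(2,1/4)$-minorized. The value is $1/2$, while action 1 earns $2p/(1+2p)$.

Take the cells $\{o\},\{b,b'\},\{c,c'\}$. The last two have $\mu$-measure $O(p)$. Change the weights by moving the mass of $b'$ to $b$ and that of $c'$ to $c$. This changes $\mu$ by $O(p)$, and the approximation error of $Q^\beta$ is $O(p)$ under either system of weights, uniformly in $\beta$.

The new aggregated model contains a closed loop with reward 1. For $\alpha$ close enough to 1, its optimal policy therefore takes action 1. The true loss of that policy tends to $1/2$ as $p\to0$. So Theorem 1 fails for weights arbitrarily close to $\mu$. A different benefit of invariant weights, for the greedy policy's own invariant law and for errors in the supremum norm, was found by Van Roy [18].

**Example 2 (the null set in Theorem 3 is unavoidable).** Let state 0 be absorbing with reward 0. State 1 pays 1. There, one unknown action stays and the other leads to 0. Both possible models lie in $\mathbb Q_{\rm one}$, have $\mu(\{1\})=0$, and have value 1 at state 1. Under any policy, the first action is wrong with probability at least $1/2$ in one of the two models.

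**Example 3 (geometric ergodicity cannot replace recovery).** The obstruction here is a linear recovery time, as in [17]. Let $S=\mathbb Z$, with the known reward $1_{\{x\ge1\}}$. For a binary sequence $\theta=(\theta_n)_{n\ge0}$, define $q_\theta$ as follows. At $n\ge0$, action $\theta_n$ leads to $n+1$ and the other action leads to $-n$. From $-n<0$, both actions lead to $-n+1$.

Every state can be reached from every other, and $\psi(\cdot,q_\theta)\equiv1$. Under $P$, the return time to 0 equals $2n+1$ with probability $2^{-n-1}$, $n\ge0$. So $P$ is irreducible, aperiodic and geometrically ergodic [14]. Nevertheless, *for every policy $\pi$ there is a $\theta$ with $\psi(0,q_\theta|\pi)\le1/2$.*

To prove this, let the $\theta_n$ be independent fair bits. Let $a_n$ be the first action taken at $n$, with $a_n=0$ if $n$ is never visited. It is a function of $\theta_0,\dots,\theta_{n-1}$ and the private randomization. Hence the variables $\zeta_n=1_{\{a_n\ne\theta_n\}}$ are independent fair bits.

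Reaching level $l$ takes at least $\sum_{n<l}n\zeta_n$ steps, and this sum is almost surely asymptotic to $l^2/4$. The highest level reached by time $T$ is therefore $o(T)$. A completed excursion from 0 of height $n$ earns $n$ in $2n+1$ steps, and an unfinished excursion earns at most its height. The total reward is thus at most $T/2+o(T)$ almost surely. The claim follows from Fubini's theorem and Fatou's lemma.

**Example 4 (there is no rate, even for $m=\delta=1$).** We adapt the classical slow-rate construction from pattern recognition [6, Chapter 7]. Let $S=\{0,1,\dots\}$ and $X_0=0$. Fix a policy and positive numbers $c_T\to0$. Choose $t_1<t_2<\cdots$ so that the numbers $p_i=8c_{t_i}$ have sum at most 1.

Take disjoint finite sets $S_i$ not containing 0. Take a law $\nu$ with $\nu(S_i)=p_i$ that gives each point of $S_i$ mass at most $1/(2t_i)$. Put $q(\cdot|x,a)=\nu$, and let the reward be $1_{\{a=\theta_x\}}$ for a binary sequence $\theta$. The value is 1.

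Let $Z_i(\theta)$ be the expected number of wrong actions taken in $S_i$ at times $1,\dots,t_i$. Then $Z_i(\theta)\le t_ip_i$. At each of these times, a previously unseen point of $S_i$ appears with probability at least $p_i/2$. For independent fair bits $\theta_x$, the mean of $Z_i(\theta)/(t_ip_i)$ is therefore at least $1/4$. By the reverse Fatou lemma, some $\theta$ satisfies $Z_i(\theta)\ge t_ip_i/8=t_ic_{t_i}$ for infinitely many $i$. In this model the expected average loss over the times $1,\dots,T$ is at least $c_T$ for infinitely many $T$. So no policy attains the conclusion of Theorem 2 with a rate valid for the whole class.

## References

1. R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *Proc. ICML*, 2012.
2. M. Blanchard, S. Hanneke, and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
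3. V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.
4. S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 5(1):1–122, 2012.
5. D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *J. ACM*, 53(5), 2006.
6. L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
7. O. Hernández-Lerma. *Adaptive Markov Control Processes*. Springer, 1989.
8. T. Iki, M. Horiguchi, M. Yasuda, and M. Kurano. Temporal difference-based adaptive policies in neuro-dynamic programming.
9. Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. In *Proc. COLT*, 2024.
10. A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Mach. Learn. Res.*, 24, 2023.
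11. A. D. Kara and S. Yüksel. Q-learning for continuous state and action MDPs under average cost criteria. arXiv:2308.07591.
12. M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*, 1999.
13. T. L. Lai and S. Yakowitz. Machine learning and nonparametric bandit theory. *IEEE Trans. Automat. Control*, 40(7), 1995.
14. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
15. D. Ormoneit and P. Glynn. Kernel-based reinforcement learning in average-cost problems. *IEEE Trans. Automat. Control*, 47(10), 2002.
16. R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In *Advances in Neural Information Processing Systems 25*, 2012.
17. D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoret. Comput. Sci.*, 405(3), 2008.
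18. B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.*, 31(2), 2006.
19. T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *Proc. ICML*, 2021.
20. Z. Zhang and Q. Xie. Sharper model-free reinforcement learning for average-reward Markov decision processes. In *Proc. COLT*, 2023. arXiv:2306.16394.
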